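\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\Si}{\Sigma}
\newcommand{\vp}{\varphi}

\begin{document}

\title[Exact bounds for quantum observations]{Exact bounds on the misclassification probability for quantum observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Quantum state discrimination, conditional entropy, coherent information, sums of projections, trace distance}

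\begin{abstract}
For at most four classes observed through a quantum system of any finite dimension, we find the exact upper bound on the smallest misclassification probability in terms of the conditional von Neumann entropy. Like the classical Feder--Merhav bound, it is piecewise linear. Its vertices correspond to the scalars that are sums of $k$ projections, and for $k=4$ classes there are infinitely many. This gives the exact lower bound on the optimal entanglement fidelity of a qubit in terms of its coherent information, with vertices at the optimal cloning channels and their complements. For every $k$, we determine the entropies at which the min-entropy bound is exact, and we prove a quantum counterpart of Pinelis's bound in terms of pairwise distances, attained by all equiangular tight frames.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction, results and discussion}\label{intro}

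Let $A_1,\dots,A_k$, where $k\ge2$, be positive semidefinite operators on a finite-dimensional complex Hilbert space $\K$, with $\sum_y\tr A_y=1$. Such a tuple is called an \emph{ensemble}. It describes an object that carries the label $y\in[k]:=\{1,\dots,k\}$ with probability $\tr A_y$ and is then presented to the observer in the state $A_y/\tr A_y$. No restriction is placed on the dimension of $\K$.

A classifier is a measurement, that is, a tuple of operators $M_y\ge0$ with $\sum_yM_y=I$. It errs with probability $1-\sum_y\tr A_yM_y$. Write $p_*$ for the minimum of this probability over all classifiers. By semidefinite programming duality \cite{YKL},
\begin{equation}\label{eq:dual}
1-p_*=\min\{\tr T\colon T\ge A_y\text{ for all }y\in[k]\}.
\end{equation}

For positive semidefinite $B_1,\dots,B_m$ with sum $B$, put
\[
\HH(B_1,\dots,B_m):=\tr B\ln B-\sum_i\tr B_i\ln B_i,
\]
with $0\ln0:=0$. The same notation will be used for nonnegative numbers. The conditional entropy of the label and the sum of the pairwise distances are
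\[
H:=\HH(A_1,\dots,A_k)\in[0,\ln k],\qquad \De:=\sum_{y<z}\|A_y-A_z\|_1\in[0,k-1],
\]
where $\|\cdot\|_1$ is the trace norm.

When the $A_y$ commute, this is the classical classification problem. Its exact bounds were found by Pinelis \cite{pinelis} in terms of $\De$ and by Feder and Merhav \cite{FM} in terms of $H$; see also \cite{TD}. The lower $H$-bound is Fano's bound $L_k(H)$, where $L_k$ is the inverse of the function
\[
[0,1-1/k]\ni p\mapsto p\ln(k-1)-p\ln p-(1-p)\ln(1-p).
\]
The upper $H$-bound is the linear interpolation of $1-e^{-H}$ over the points where $e^H$ is an integer.

Fano's bound holds for all ensembles, because a measurement cannot decrease the conditional entropy. The upper bound does not. For three equiprobable pure states given by unit vectors at angles of $120^\circ$ in a plane (the \emph{trine}), $H=\ln\frac32$ and $p_*=\frac13$, whereas the classical bound is $0.292\dots$. What is known to hold in general is
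\begin{equation}\label{eq:min}
p_*\le1-e^{-H},
\end{equation}
which says that the conditional min-entropy is at most $H$ \cite{KRSch,TCR}.

The exact bound involves the set
\[
\Si_k:=\{s\ge1\colon P_1+\dots+P_k=sI\text{ for some orthogonal projections }P_y\},
\]
where the projections may act on any nonzero Hilbert space. Kruglyak, Rabanovich and Samoilenko \cite{KRS} showed that
\[
\Si_2=\{1,2\},\quad\Si_3=\{1,\tfrac32,2,3\},\quad
\Si_4=\{2-\tfrac2n\colon n\ge2\}\cup\{2\}\cup\{2+\tfrac2n\colon n\ge1\},
\]
with integer $n$. For $k\ge5$, put $s_k:=(k-\sqrt{k^2-4k})/2$. Then $\Si_k$ consists of the interval $[s_k,k-s_k]$, a sequence of rationals increasing from $1$ to $s_k$, and a sequence of rationals decreasing from $k$ to $k-s_k$. Every rational point of $\Si_k$ can be realized in finite dimensions \cite{KRS,KRS2}.

Call $(\al,\be)$ a \emph{gap} if $\al<\be$ are consecutive points of $\Si_k$. Define $U_k$ on $[0,\ln k]$ by $U_k(h):=1-e^{-h}$ if $e^h\in\Si_k$, and by
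\[
U_k(h):=1-\frac1\al+\Big(\frac1\al-\frac1\be\Big)\frac{h-\ln\al}{\ln\be-\ln\al}
\]
if $e^h$ lies in a gap $(\al,\be)$. Here is our main result. All proofs are in Section~\ref{proofs}.

\begin{theorem}\label{th:main}
For $k\in\{2,3,4\}$, every ensemble satisfies
\begin{equation}\label{eq:main}
L_k(H)\le p_*\le U_k(H).
\end{equation}
\end{theorem}

There are no further constraints on the pair $(H,p_*)$:

\begin{proposition}\label{prop:exact}
For every $k\ge2$, $h\in[0,\ln k]$ and $p\in[L_k(h),U_k(h)]$, some ensemble has $H=h$ and $p_*=p$.
\end{proposition}

\begin{remark}
The function $U_2$ is the classical bound, and we claim no novelty for that case; for equal priors it appears in \cite{BH}. The graph of $U_3$ has one additional vertex, at the trine. The graph of $U_4$ has infinitely many vertices, which accumulate from both sides at $(\ln2,\frac12)$. Since $U_k$ is concave, its first segment gives
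\[
p_*\le\frac{H}{k\ln\frac k{k-1}}\qquad(k\le4),
\]
with the best possible constant. In the classical Hellman--Raviv inequality \cite{HR}, the denominator is $2\ln2$ for every $k$.
\end{remark}

The case $k=4$ also settles the corresponding question for one qubit of quantum information. Let $\rho$ be a state on $\C^2\otimes\K$, and let $\rho_\K$ be its marginal on $\K$. Its coherent information and optimal entanglement fidelity are
\[
I_c:=\tr\rho\ln\rho-\tr\rho_\K\ln\rho_\K,\qquad
F:=\max_{\Lambda}\big\langle\phi,(\mathrm{id}\otimes\Lambda)(\rho)\phi\big\rangle.
\]
Here $\phi\in\C^2\otimes\C^2$ is a maximally entangled unit vector, and $\Lambda$ runs over all channels from $\K$ to $\C^2$. The analogue of \eqref{eq:min} is $F\ge\frac12e^{I_c}$.

\begin{theorem}\label{th:qubit}
For each value of $I_c$ in $[-\ln2,\ln2]$, the smallest possible value of $F$ is $1-U_4(\ln2-I_c)$. The graph of this function is the polygonal line through the points
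\[
\Big(\ln\frac{m+1}m,\ \frac{m+1}{2m}\Big)\quad\text{and}\quad
\Big(\ln\frac m{m+1},\ \frac m{2(m+1)}\Big),\qquad m=1,2,\dots,
\]
together with their limit $(0,\frac12)$.
\end{theorem}

Up to a local unitary, the states that attain the first family of vertices in our proof are the Choi states of the optimal universal $1\to m$ cloning channels \cite{GM,BDHM}. The second family comes from the complementary channels.

For an arbitrary number of classes we have the following result.

\begin{proposition}\label{prop:k}
Let $k\ge2$ and $h\in[0,\ln k]$. The supremum of $p_*$ over all ensembles with $H=h$ equals $1-e^{-h}$ if and only if $e^h\in\Si_k$.
\end{proposition}

\begin{remark}
For $k\ge5$, the exact upper bound is therefore $U_k(h)=1-e^{-h}$ on $[\ln s_k,\ln(k-s_k)]$. This interval covers $[0,\ln k]$ except for a set of length $2\ln s_k\sim2/k$. When $e^h$ lies in a gap, the exact bound is at least $U_k(h)$ and strictly less than $1-e^{-h}$. We conjecture that it equals $U_k(h)$, but we have not proved this for $k\ge5$.
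\end{remark}

Consider now bounds in terms of $\De$. For commuting ensembles, \cite{pinelis} gives $1-\frac{1+\De}k\le p_*\le1-\frac1{k-\De}$, and the upper bound is exact at the integer values of $\De$. The trine has $\De=\sqrt3$ and violates that upper bound. It is repaired by putting $\De^2/(k-1)$ in place of $\De$.

\begin{theorem}\label{th:De}
For every $k\ge2$ and every ensemble,
\begin{equation}\label{eq:De}
1-\frac{1+\De}k\le p_*\le1-\frac1{k-\De^2/(k-1)}.
\end{equation}
The second inequality is an equality if $A_y=v_yv_y^*/k$, where the unit vectors $v_1,\dots,v_k$ form an equiangular tight frame.
\end{theorem}

The lower bound in \eqref{eq:De} follows from \cite{QL}, and it is exact by \cite{pinelis}. To compare the upper bound with earlier ones, let $E:=(k-1-\De)/2$, which is the sum of the optimal errors in the two-class subproblems. Audenaert and Mosonyi \cite{AM} conjectured that $p_*\le CE$ for a constant $C$ independent of the dimension. Cheng and Liu \cite{CL} proved this with $C=8$, and Lee and Lami \cite{LL} obtained the best universal constant $C=4$. Theorem~\ref{th:De} can be rewritten as
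\[
\frac{p_*}{1-p_*}\le4E-\frac{4E^2}{k-1}.
\]
This implies $p_*\le4E$, and it remains informative when $E\ge\frac14$. We do not claim that it is exact for all values of $\De$.

The classical proofs apply an inequality for probability vectors to each posterior distribution. No such distribution is available here, since the optimal $T$ in \eqref{eq:dual} need not commute with the $A_y$. Our substitute is Lemma~\ref{lem:rearr}, a rearrangement inequality derived from Frenkel's integral formula \cite{frenkel}. Together with the familiar spectral symmetry of a sum of two projections, it reduces Theorem~\ref{th:main} to the construction of one real function for each gap.

\section{Proofs}\label{proofs}

Fix an ensemble and an operator $T$ attaining the minimum in \eqref{eq:dual}. Put $\xi:=T^{1/2}$ and $N:=\tr T=1-p_*$. Then $A_y=\xi C_y\xi$ with $0\le C_y\le I$. Replace $\K$ by $\K\oplus\K$, extend $A_y$, $T$ and $\xi$ by zero, and let
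\[
P_y:=\begin{pmatrix}C_y&\sqrt{C_y-C_y^2}\\ \sqrt{C_y-C_y^2}&I-C_y\end{pmatrix}.
\]
This changes none of $H$, $\De$ and $p_*$. So we may assume that
\begin{equation}\label{eq:P}
A_y=\xi P_y\xi,\quad\text{where the $P_y$ are orthogonal projections.}
\end{equation}

For a Hermitian $X$, let $E_x(X)$ be the projection onto $\ker(X-xI)$, and let $X_+$ be the positive part of $X$. Let $\mu_X$ be the measure of total mass $N$ with $\mu_X\{x\}:=\tr TE_x(X)$. We write $D(B\|C):=\tr B(\ln B-\ln C)$.

Theorem~\ref{th:main} rests on three lemmas.

\begin{lemma}\label{lem:rearr}
Let $X_1,X_2\ge0$. Let $x_1$ be a nondecreasing and $x_2$ a nonincreasing function on $[0,N]$ that carry the Lebesgue measure to $\mu_{X_1}$ and $\mu_{X_2}$, respectively. Then
\[
\HH(\xi X_1\xi,\xi X_2\xi)\ge\int_0^N\HH\big(x_1(r),x_2(r)\big)\,dr.
\]
\end{lemma}

When $T$ is a multiple of $I$, this follows from Lidskii's theorem on the eigenvalues of a sum. The point is that it holds for every $T$.

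Given $\vp\colon[0,2]\to\mathbb R$, put $\ga(x):=xe^{-\vp(x)/x}$ for $x>0$ and $\ga(0):=0$. Call $\vp$ \emph{admissible} if $\vp(0)\ge0$, $\vp(2)\ge0$, and
\begin{equation}\label{eq:adm}
\ga(x)+\ga(2-x)\le2
\end{equation}
for all $x\in(0,2)$. Then \eqref{eq:adm} also holds at the endpoints.

\begin{lemma}\label{lem:pair}
If $P,Q$ are orthogonal projections and $\vp$ is admissible, then
\[
\HH(\xi P\xi,\xi Q\xi)\ge\int\big(x\ln x-\vp(x)\big)\,\mu_{P+Q}(dx).
\]
\end{lemma}

For a gap $(\al,\be)$, let
\[
\la:=\frac{\al\be}{\be-\al}\ln\frac\be\al,\qquad
c:=\ln\al+\frac\la\al=\ln\be+\frac\la\be,\qquad
g(s):=s\ln s-cs+\la.
\]
The function $g$ is convex, has $g''(s)=1/s$, and is negative exactly on $(\al,\be)$.

\begin{lemma}\label{lem:pot}\
\begin{enumerate}
\item[(i)] For each gap of $\Si_3$, some admissible $\vp$ satisfies $\vp(x_1)\le g(x_1+x_2)$ for all $x_1\in[0,2]$ and $x_2\in\{0,1\}$.
\item[(ii)] For each gap of $\Si_4$, some admissible $\vp$ satisfies $\vp(x_1)+\vp(x_2)\le g(x_1+x_2)$ for all $x_1,x_2\in[0,2]$.
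\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The lower bound is Fano's. For the upper bound, first let $k=4$. Fix a gap and take $\vp$ from Lemma~\ref{lem:pot}(ii). By the definition of $\HH$,
\[
H=\HH(A_1+A_2,A_3+A_4)+\HH(A_1,A_2)+\HH(A_3,A_4).
\]
Apply Lemma~\ref{lem:rearr} to the first term, with $X_1=P_1+P_2$ and $X_2=P_3+P_4$. Apply Lemma~\ref{lem:pair} to the other two. The integrals of $x_1\ln x_1$ and $x_2\ln x_2$ cancel, and we get
\begin{align*}
H&\ge\int_0^N\big[(x_1+x_2)\ln(x_1+x_2)-\vp(x_1)-\vp(x_2)\big]\,dr\\
&\ge\int_0^N\big[c\,(x_1+x_2)-\la\big]\,dr=c-\la(1-p_*).
\end{align*}
The last step uses $\int_0^N(x_1+x_2)\,dr=\tr T(X_1+X_2)=1$.

For $k=3$, take $X_2=P_3$. Then $x_2\in\{0,1\}$, so $x_2\ln x_2=0$. The same computation applies with Lemma~\ref{lem:pot}(i), without the terms $\HH(A_3,A_4)$ and $\vp(x_2)$. For $k=2$, take $X_i=P_i$ and use that $g\ge0$ on $\{0,1,2\}$.

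Thus $p_*\le1-(c-H)/\la$ for every gap. The right side is affine in $H$ and equals $1-e^{-H}$ at $\ln\al$ and $\ln\be$. So it equals $U_k(H)$ on $[\ln\al,\ln\be]$. These intervals cover $[0,\ln k]$, except for the point $\ln2$ when $k=4$, where \eqref{eq:min} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rearr}]
Frenkel's formula \cite{frenkel}, after a change of variables as in \cite{HT}, states that for $B,C\ge0$ with $\ker C\subseteq\ker B$,
\[
D(B\|C)=\tr(B-C)+\int_1^\infty\Big(\frac{\tr(B-tC)_+}t+\frac{\tr(C-tB)_+}{t^2}\Big)dt.
\]
Let
\[
\mathsf e(B,C):=\min_\Pi\big[\tr\Pi B+\tr(I-\Pi)C\big]=\tr C-\tr(C-B)_+,
\]
where $\Pi$ runs over the orthogonal projections. This function is symmetric, and for numbers it is the minimum.

Put $B_i:=\xi X_i\xi$. The formula with $B=B_1$, $C=B_1+B_2$ and $t=1/\tau$ gives
\[
-D(B_1\|B_1+B_2)=\int_0^1\mathsf e\big((1-\tau)B_1,\tau B_2\big)\frac{d\tau}\tau.
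\]
Adding the same identity with the indices exchanged, we obtain
\begin{equation}\label{eq:int}
\HH(B_1,B_2)=\int_0^1\mathsf e\big((1-\tau)B_1,\tau B_2\big)\frac{d\tau}{\tau(1-\tau)}.
\end{equation}

Fix a projection $\Pi$ and let $q:=\tr\xi\Pi\xi\in[0,N]$. Since $0\le\xi\Pi\xi\le T$, the measure $\nu$ with $\nu\{x\}:=\tr\xi\Pi\xi E_x(X_1)$ satisfies $0\le\nu\le\mu_{X_1}$ and has mass $q$. Among such measures, the first moment is least for the one that occupies the smallest values of $x$. Hence
\[
\tr\Pi B_1=\int x\,\nu(dx)\ge\int_0^qx_1\,dr.
\]
In the same way, $\tr(I-\Pi)B_2\ge\int_q^Nx_2\,dr$. Since $\Pi$ was arbitrary,
\[
\mathsf e\big((1-\tau)B_1,\tau B_2\big)\ge\int_0^N\min\{(1-\tau)x_1,\tau x_2\}\,dr.
\]
Now integrate in $\tau$, and use \eqref{eq:int} for the operators $B_1,B_2$ and for the numbers $x_1(r),x_2(r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
On the external direct sum of the ranges of $P$ and $Q$, define $J(v,w):=v+w\in\K$ and $Z(v,w):=(v,-w)$. Then $JJ^*=P+Q$. The operator $\Gamma:=J^*J$ has identity diagonal blocks. So $Z\Gamma Z=2I-\Gamma$, and therefore $ZE_x(\Gamma)Z=E_{2-x}(\Gamma)$.

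Let $B:=J^*TJ$ and $\bar B:=\frac12(B+ZBZ)=PTP\oplus QTQ$. The nonzero eigenvalues of $B$, $PTP$ and $QTQ$ are those of $\xi(P+Q)\xi$, $\xi P\xi$ and $\xi Q\xi$, respectively. Hence
\[
\HH(\xi P\xi,\xi Q\xi)=\tr B\ln B-\tr\bar B\ln\bar B=D(B\|\bar B).
\]
Since $JE_x(\Gamma)J^*=xE_x(P+Q)$, we have
\[
a_x:=\tr BE_x(\Gamma)=x\,\mu_{P+Q}\{x\},\qquad b_x:=\tr\bar BE_x(\Gamma)=\tfrac12(a_x+a_{2-x}).
\]
Relative entropy does not increase under the measurement of $\Gamma$. Using also $\ln t\ge1-1/t$, we get
\[
D(B\|\bar B)\ge\sum_xa_x\ln\frac{a_x}{b_x}\ge\sum_{x>0}a_x\ln\ga(x)+\sum_x\big(a_x-b_x\ga(x)\big).
\]
The last sum equals $\sum_xa_x\big(1-\frac12\ga(x)-\frac12\ga(2-x)\big)$, which is nonnegative by \eqref{eq:adm}. It remains to note that $x\ln\ga(x)=x\ln x-\vp(x)$ for $x>0$ and that $\vp(0)\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
We begin with two observations. First, $g'$ is increasing and concave, and its integral over $(\al,\be)$ is zero. So $|g'|\le\si:=-g'(\al)$ on $[\al,\be]$. Writing $\be/\al=M/(M-1)$, we have
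\begin{equation}\label{eq:si}
\si=M\ln\frac M{M-1}-1=\frac1{2M}+\frac1{3M^2}+\dots\le\frac1{2(M-1)}.
\end{equation}

Second, let $x\in(0,2)$ and $x':=2-x$. Inequality \eqref{eq:adm} is obvious if $\vp(x),\vp(x')\ge0$. It also holds if
\begin{equation}\label{eq:test}
\vp(x)=-a,\qquad 0<2a<xx',\qquad b:=\vp(x')\ge a+\frac{2a^2}{xx'-2a}.
\end{equation}
Indeed, $e^{-v}\le1/(1+v)$ for $v>-1$, so
\[
\ga(x)+\ga(x')\le2+\Big(\frac1a-\frac1x\Big)^{-1}-\Big(\frac1b+\frac1{x'}\Big)^{-1}.
\]
The last condition in \eqref{eq:test} says precisely that $\frac1b+\frac1{x'}\le\frac1a-\frac1x$.

\smallskip\noindent\emph{Part (i).}
Here $M\in\{3,4\}$, so $\si\le3\ln\frac32-1<0.22$. Let $\vp(x):=\min\{g(x),g(x+1)\}$. Then $\vp(0),\vp(2)\ge0$, and only \eqref{eq:adm} needs proof.

Suppose that $\vp(x)=g(s)=-a<0$ and $\vp(x')=g(s')$, where $s-x$ and $s'-x'$ lie in $\{0,1\}$. The midpoint $m:=(s+s')/2$ lies in $\{1,\frac32,2\}$, so $g(m)\ge0$. With $r:=|s-m|$,
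\[
g(s)+g(s')=2g(m)+\int_0^r(r-t)\Big(\frac1{m+t}+\frac1{m-t}\Big)dt\ge\frac{r^2}m\ge\frac{r^2}2.
\]
Let $w:=\min\{x,x'\}$, so that $w\le xx'=w(2-w)$. The points $m$, $s-x$ and $s+x'$ lie outside the gap, whence $a\le\si\min\{r,w\}$. Also, $2r\ge|x-x'|-1=1-2w$. We claim that
\[
r^2xx'\ge\tfrac7{16}\min\{r,w\}^2.
\]
If $w\ge\frac14$, this holds because $xx'\ge\frac7{16}$. If $w<\frac14$, then $r>\frac14$, so $r^2\ge w/4$, while $xx'\ge7w/4$. It follows that $2a<xx'$ and
\[
\frac{2a^2}{xx'-2a}\le\frac{2a^2}{(1-2\si)xx'}\le\frac{32\si^2}{7(1-2\si)}\,r^2\le\frac{r^2}2\le g(s')-a.
\]
Thus \eqref{eq:test} holds.

\smallskip\noindent\emph{Part (ii): a piecewise linear approximation.}
A gap of $\Si_4$ has endpoints $2\pm\ell$ and $2\pm\ell'$, where
\[
\ell:=\frac2{n+1},\qquad\ell':=\frac2n.
\]
For an \emph{upper} gap, the sign is $+$, $n\ge1$ and $M=(n+1)^2$. For a \emph{lower} gap, the sign is $-$, $n\ge2$ and $M=n^2$. With this sign, let $G(h):=g(2\pm h)$ for $|h|\le2$. We shall construct $f$ on $[0,2]$, with $f(0)=f(2)=0$, such that
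\begin{equation}\label{eq:goal}
f(z_1)+f(z_2)\le G(h),\quad\text{where }h:=z_1+z_2-2.
\end{equation}
We then take $\vp(x):=f(x)$ for an upper gap and $\vp(x):=f(2-x)$ for a lower one, and check admissibility.

The numbers $\si_1:=-G'(\ell)$ and $\si_2:=G'(\ell')$ lie in $(0,\si]$. The maximum of the tangents to $G$ at its two zeros is
\[
G_0(h):=\max\{\si_1(\ell-h),\ \si_2(h-\ell')\}.
\]
Put $d:=G-G_0\ge0$. Let $\mathcal I:=[0,1]$ if $n\le2$ and $\mathcal I:=[3\ell/4,2]$ if $n\ge3$. Let $\bar s$ be the maximum of $2\pm h$ over $h\in\mathcal I$. For $h\in\mathcal I$, the tangent that gives $G_0(h)$ touches $G$ at a point $t\in\{\ell,\ell'\}\cap\mathcal I$, and $t=\ell$ if $h\le\ell$. By Taylor's formula,
\begin{equation}\label{eq:d}
d(h)\ge\frac{(h-t)^2}{2\bar s}\ge\frac{G_0(h)^2}{2\bar s\si^2}\qquad(h\in\mathcal I).
\end{equation}

For $z\in[0,2]$ and integers $j\ge0$, let
\[
u_j(z):=\max\{\si_1(j\ell-z),\ \si_2(z-j\ell')\},\qquad u(z):=\min_ju_j(z).
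\]
The multiples of $\ell$ and $\ell'$ interlace:
\[
0<\ell<\ell'<2\ell<2\ell'<\dots<n\ell<n\ell'=2=(n+1)\ell.
\]
Hence $u=u_j$ on $[j\ell,j\ell']$, and
\[
u(z)=\min\{\si_2(z-j\ell'),\ \si_1((j+1)\ell-z)\}\quad\text{on }[j\ell',(j+1)\ell].
\]
In particular, $u$ is $\si$-Lipschitz and vanishes at the multiples of $\ell$. The map $z\mapsto2-z$ carries $[j\ell,j\ell']$ onto $[(n-j)\ell',(n-j+1)\ell]$. Comparing the two formulas, we find that
\begin{equation}\label{eq:u}
u(2-z)=-u(z),\qquad|u(z)|\le\si\min\{z,\ 2-z,\ \ell/2\}.
\end{equation}
Moreover, $u_{j+1}(z)\le u_j(z')+G_0(z-z')$ for all $z,z'$. Taking $z=z_1$ and $z'=2-z_2$ gives
\begin{equation}\label{eq:uu}
u(z_1)+u(z_2)\le G_0(h).
\end{equation}
So $u$ satisfies \eqref{eq:goal}. To achieve admissibility, we add a term quadratic in $u$ and absorb it by means of \eqref{eq:d}.

\smallskip\noindent\emph{Part (ii) for $n\le2$.}
The gaps are $(3,4)$, $(\frac83,3)$ and $(1,\frac43)$. The respective values of $(\ell,\bar s,\si)$ are
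\[
(1,\ 3,\ 0.1507\dots),\qquad(\tfrac23,\ 3,\ 0.0600\dots),\qquad(\tfrac23,\ 2,\ 0.1507\dots).
\]
For the first two gaps $\si_1=\si$, and for the third $\si_1=1-3\ln\frac43=0.1369\dots$. In all three cases,
\begin{equation}\label{eq:short}
\si<0.151,\qquad\si_1\ge0.9\,\si,\qquad12\bar s\si^2\le\ell.
\end{equation}
On $[0,1]$ we have $u(z)=\min\{\si_2z,G_0(z)\}$, so $|u|\le|G_0|$ there. Also $u(1)=0$. Define $f(0):=0$,
\[
f(z):=u(z)+3u(z)^2/z\quad(0<z\le1),\qquad f(z):=u(z)\quad(1\le z\le2).
\]

For $0<z\le1$, the values $f(z)$ and $f(2-z)$ have sum $3u(z)^2/z$. If one of them equals $-a<0$, then $a\le|u(z)|\le\si z$. Hence $z(2-z)-2a\ge(1-2\si)z\ge\frac23z$, which gives \eqref{eq:test}. So $\vp$ is admissible.

Next we prove three bounds for $z\in[0,1]$:
\begin{equation}\label{eq:three}
f(z)\le\tfrac34\si\ell,\qquad f(z)\le\si_1(2\ell-z),\qquad f(z)\le G(z).
\end{equation}
Since $3|u(z)|\le3\si z\le z/2$, we have $f\le\frac32u_+$. The first two bounds follow, because $u_+\le\si\ell/2$, $u_+\le\si_1(\ell-z)_+$ and $z\le2\ell$. For the third, it is enough to show that $3u^2/z\le d(z)$. We use \eqref{eq:d} and \eqref{eq:short}. If $z\ge\ell/2$, then $3u^2/z\le6G_0(z)^2/\ell\le d(z)$. If $0<z\le\ell/2$, then $3u^2/z\le\frac32\si^2\ell\le\ell^2/(8\bar s)\le d(z)$.

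We can now verify \eqref{eq:goal}. If $z_1,z_2\ge1$, it follows from \eqref{eq:uu}. If $z_1,z_2\le1$, then $h\le0$, and
\[
G(h)\ge G(0)\ge\si_1\ell+\frac{\ell^2}{2\bar s}\ge0.9\,\si\ell+\frac\ell9\ge\frac32\si\ell\ge f(z_1)+f(z_2).
\]
In the remaining case, write $z_1=z$ and $z_2=2-z'$ with $z,z'\in[0,1]$. We need $f(z)\le G(z-z')+u(z')$. If $u(z')=\si_2z'$, the right side is at least $G(z)$, because $G'\le\si_2$ to the left of $\ell'$ and $\ell'\ge1$. If $u(z')=G_0(z')$, the right side is at least
\[
\si_1(\ell-z+z')+\si_1(\ell-z')=\si_1(2\ell-z).
\]
In either case \eqref{eq:three} applies.

\smallskip\noindent\emph{Part (ii) for $n\ge3$.}
Now $\ell\le\frac12$. We have $\bar s=4$ for an upper gap and $\bar s=2-3\ell/4$ for a lower one. We claim that
\begin{equation}\label{eq:long}
(2\bar s+1)\si^2\le\ell^4/4.
\end{equation}
For upper gaps, this follows from \eqref{eq:si} and $3(n+1)^2\le4n(n+2)$. For lower gaps with $n\ge4$, it follows from \eqref{eq:si} and $5(n+1)^2\le16(n-1)^2$. For the lower gap with $n=3$, we have $\si=9\ln\frac98-1<0.0601$ and $4.25\cdot0.0601^2<\frac1{64}$. In particular, $\si\le\ell^2/4\le\frac1{16}$.

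Define $f(0):=0$ and, for $z\in(0,2]$,
\[
f(z):=u(z)+V(z)u(z)^2,\qquad V(z):=\frac3{4z}+\kappa(1-z),\qquad\kappa:=\frac5{2\ell^2}.
\]
By \eqref{eq:u}, $|Vu|\le\frac34\si+\frac{5\si}{4\ell}\le\frac{13}{64}$. Hence $|\vp(x)|\le\frac{77}{64}|u(x)|\le0.076\,x$. For $|v|\le0.076$ one has $e^{-v}\le1-v+0.514\,v^2$. Since $0.514\,(77/64)^2<\frac34$, this gives
\[
\ga(x)\le x-\vp(x)+\frac{3u(x)^2}{4x}.
\]
On the other hand, $\vp(x)+\vp(x')=\frac34u(x)^2\big(\frac1x+\frac1{x'}\big)$ and $u(x')^2=u(x)^2$. So \eqref{eq:adm} holds, and $\vp$ is admissible.

To prove \eqref{eq:goal}, we may assume by continuity that $z_1,z_2>0$. Put
\[
V_i:=V(z_i),\quad R:=V_1u(z_1)^2+V_2u(z_2)^2,\quad\de:=u(z_1)+u(z_2),\quad\eta:=G_0(h)-\de.
\]
Then $\eta\ge0$ by \eqref{eq:uu}, and \eqref{eq:goal} reads $R\le d(h)+\eta$. By \eqref{eq:u}, $Vu^2\le(\frac3{16}+\frac58)\si^2$ on $(0,1]$, and $Vu^2\le\frac3{64}\si^2$ on $[1,2]$. If $h\ge0$, one of the $z_i$ is at least $1$. Therefore
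\begin{equation}\label{eq:R}
R\le2\si^2\ \text{ always,}\qquad R\le\si^2\ \text{ if }h\ge0.
\end{equation}

Suppose first that $h\le3\ell/4$. On $[-2,\ell]$ the function $d$ is convex and decreasing, and $d(\ell)=0$. By \eqref{eq:d} and \eqref{eq:long}, $d(3\ell/4)\ge\ell^2/(32\bar s)\ge\si^2$. Thus $d(h)\ge\si^2$, and $d(h)\ge4\si^2$ if $h\le0$. So \eqref{eq:R} gives $R\le d(h)$.

Suppose now that $h\ge3\ell/4$. Since $z_1,z_2\in[h,2]$ and $z_1+z_2=2+h$,
\[
V_1+V_2\le\frac34\Big(\frac1h+\frac12\Big)-\kappa h\le\frac1\ell\Big(1+\frac3{16}-\frac{15}8\Big)=-\theta,\qquad\theta:=\frac{11}{16\ell}.
\]
If $V_1,V_2\le0$, then $R\le0$ and we are done. Otherwise, say $V_1>0$. Then $V_1+\theta\le|V_2|\le\kappa$. Maximizing the quadratic form $R$ for a fixed value of $\de$ gives
\[
R\le\frac{V_1|V_2|}{|V_2|-V_1}\,\de^2\le\frac{\kappa(\kappa-\theta)}\theta\,\de^2
=\Big(\frac{100}{11}\ell-\frac52\ell^2\Big)\frac{\de^2}{\ell^4}\le\frac{4\de^2}{\ell^4}.
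\]
If $\eta\ge\si^2$, then $R\le\eta$ by \eqref{eq:R}. If $\eta\le\si^2$, then \eqref{eq:d} yields
\[
|\de|\le|G_0(h)|+\eta\le\si\sqrt{2\bar s\,d(h)}+\si\sqrt\eta.
\]
By the Cauchy--Schwarz inequality, $\de^2\le(2\bar s+1)\si^2\,(d(h)+\eta)$. Together with \eqref{eq:long}, this gives $R\le d(h)+\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Given ensembles $(A_y)$ and $(A_y')$ and $t\in[0,1]$, consider the ensemble $(tA_y\oplus(1-t)A_y')$. Its values of $H$ and $p_*$ are affine in $t$. So the set of attainable pairs $(H,p_*)$ is convex. The graph of $L_k$ is attained with $\dim\K=1$, by $A_1=1-p$ and $A_2=\dots=A_k=p/(k-1)$.

Suppose that $P_1+\dots+P_k=sI$ on $\C^m$, and let $A_y:=P_y/(sm)$. Then $H=\ln s$. The classifier $M_y=P_y/s$ succeeds with probability $1/s$, and $T=I/(sm)$ in \eqref{eq:dual} shows that it is optimal. So $(\ln s,1-1/s)$ is attained.

For $k\le4$, all points of $\Si_k$ arise in this way from explicit examples. Integer values of $s$ occur with $m=1$, and $s=\frac32$ occurs for the trine. For $s=2\pm\frac2n$, let $W_1,\dots,W_4$ be the identity and the three Pauli matrices, acting on the first factor of $\C^2\otimes\C^n$. With $\tr_1$ the partial trace over that factor,
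\begin{equation}\label{eq:twirl}
\sum_yW_yBW_y=2I\otimes\tr_1B.
\end{equation}
Let $SU(2)$ act irreducibly on both factors, and let $\Pi$ be the projection onto the irreducible summand of dimension $n\pm1$. By Schur's lemma, $\tr_1\Pi=\frac{n\pm1}nI$. So the projections $P_y:=W_y\Pi W_y$ sum to $(2\pm\frac2n)I$. By convexity, this proves the proposition for $k\le4$.

For $k\ge5$, the same argument covers all rational $s\in\Si_k$. The endpoints of the gaps are rational, and each irrational point of $\Si_k$ is a limit of rational points of $\Si_k$ from both sides. So convexity yields every pair $(h,p)$ in the statement, except those with $p=U_k(h)$ and $e^h$ an irrational point of $\Si_k$. For these exceptional pairs, which do not occur when $k\le4$, the proposition is to be read in the limiting sense: there are ensembles with $H=h$ and $p_*$ arbitrarily close to $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:qubit}]
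By \cite{KRSch}, $F=\frac12\min\{\tr T_0\colon I\otimes T_0\ge\rho\}$. Consider the dense coding ensemble $A_y:=\frac14W_y\rho W_y$, $y\in[4]$. By \eqref{eq:twirl}, $\sum_yA_y=\frac12I\otimes\rho_\K$, whence $H=\ln2-I_c$.

Conjugation by any $W_z$ permutes the $A_y$. Averaging over $z$, we may therefore restrict \eqref{eq:dual} to operators $T=\frac14I\otimes T_0$. Such a $T$ is feasible exactly when $I\otimes T_0\ge\rho$. Hence $1-p_*=F$, and Theorem~\ref{th:main} gives $F\ge1-U_4(\ln2-I_c)$.

The states $\rho=\Pi/\tr\Pi$ from the preceding proof attain the vertices, and a pure product state attains $(0,\frac12)$. Direct sums in the second tensor factor fill in the segments.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:k}]
The ``if'' part follows from \eqref{eq:min} and the proof of Proposition~\ref{prop:exact}. For the converse, use \eqref{eq:P} and put $S:=\sum_yP_y$ and $s:=1/N$. Then
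\[
H-\ln s=D(\xi S\xi\,\|\,sT)-\sum_yD(A_y\|T).
\]
Relative entropy is at most the sandwiched R\'enyi divergence of order $2$ \cite{MDSFT}. Combining this with $\ln t\le t-1$, and taking inverses on the range of $T$, we get
\[
D(A_y\|T)\le\tr(T^{-1/4}A_yT^{-1/4})^2-\tr A_y=-\tfrac12\|P_y\xi-\xi P_y\|_2^2,
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Both $\xi S\xi$ and $sT$ have trace $1$, so Pinsker's inequality gives
\begin{equation}\label{eq:stab}
H-\ln s\ge\tfrac12\|\xi(S-sI)\xi\|_1^2+\tfrac12\sum_y\|P_y\xi-\xi P_y\|_2^2.
\end{equation}

Take a sequence of ensembles with $H=h$ and $s\to e^h$. Each defines a state $w\mapsto s\tr\big(\xi\,w(P_1,\dots,P_k)\,\xi\big)$ on the universal unital $C^*$-algebra generated by $k$ projections. Let $\omega$ be a weak$^*$ cluster point of these states.

By \eqref{eq:stab}, $\|w\xi-\xi w\|_2\to0$ for every polynomial $w$ in the $P_y$. Hence $\omega$ is a trace. For the same reason, $\omega\big((S-e^hI)^2\big)$ is a cluster point of the numbers $s\tr\big(\xi(S-sI)\xi(S-sI)\big)$. These tend to $0$, again by \eqref{eq:stab}. The null space of a trace is a two-sided ideal, so $S=e^hI$ in the GNS representation of $\omega$. Thus $e^h\in\Si_k$.
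\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:De}]
For each $y$, the operator $A_y+\sum_z(A_z-A_y)_+$ is feasible in \eqref{eq:dual}. Averaging its trace over $y$ gives $1-p_*\le(1+\De)/k$.

For the upper bound we use the trace harmonic mean, as in \cite{CL,LL}. For positive semidefinite $A=\sum_ia_iv_iv_i^*$ and $B=\sum_jb_jw_jw_j^*$, written in orthonormal eigenbases, let
\[
K(A,B):=\sum_{i,j}\frac{2a_ib_j}{a_i+b_j}|\langle v_i,w_j\rangle|^2=2\int_0^\infty\tr\big(e^{-t/A}e^{-t/B}\big)\,dt.
\]
Here $0/0:=0$, and $e^{-t/A}$ is zero on $\ker A$. A scalar form of this integral appears in \cite[Appendix~B]{LL}. The integral shows that $K$ is a positive semidefinite kernel, and clearly $K(A,A)=\tr A$.

Restrict all operators to the range of $T$. If $A\le T$, then $a_i\langle v_i,T^{-1}v_i\rangle\le1$ for each $i$. So Jensen's inequality gives
\[
K(A,T)=\sum_{a_i>0}2\big\langle v_i,(T^{-1}+a_i^{-1}I)^{-1}v_i\big\rangle
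\ge\sum_{a_i>0}\frac2{\langle v_i,T^{-1}v_i\rangle+a_i^{-1}}\ge\tr A.
\]
By the Cauchy--Schwarz inequality for the kernel $K$,
\begin{equation}\label{eq:CS}
1\le\Big(\sum_yK(A_y,T)\Big)^2\le(1-p_*)\sum_{y,z}K(A_y,A_z).
\end{equation}

Next, choose a unitary $W$ with $\|A-B\|_1=\tr W(A-B)$, and put $m:=\tr(A+B)$. Then
\begin{align*}
\|A-B\|_1^2&=\Big|\sum_{i,j}(a_i-b_j)\langle v_i,w_j\rangle\langle w_j,Wv_i\rangle\Big|^2\\
&\le\sum_{i,j}\frac{(a_i-b_j)^2}{a_i+b_j}|\langle v_i,w_j\rangle|^2\ \sum_{i,j}(a_i+b_j)|\langle w_j,Wv_i\rangle|^2\\
&=\big(m-2K(A,B)\big)\,m.
\end{align*}
The numbers $m_{yz}:=\tr(A_y+A_z)$, $y<z$, sum to $k-1$. Therefore
\[
\sum_{y,z}K(A_y,A_z)\le1+\sum_{y<z}\Big(m_{yz}-\frac{\|A_y-A_z\|_1^2}{m_{yz}}\Big)\le k-\frac{\De^2}{k-1}.
\]
With \eqref{eq:CS}, this proves \eqref{eq:De}.

For an equiangular tight frame in $\C^n$, the projections $v_yv_y^*$ sum to $\frac knI$, so $1-p_*=n/k$. Also, $|\langle v_y,v_z\rangle|^2=\frac{k-n}{n(k-1)}$ for $y\ne z$, and $\|A_y-A_z\|_1=\frac2k\sqrt{1-|\langle v_y,v_z\rangle|^2}$. Hence $k-\De^2/(k-1)=k/n$, and equality holds.
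\end{proof}

We close with some related work. Discrete series like those in $\Si_k$ were found earlier by Popa \cite{popa} for subfactors. Projections that sum to a scalar have been used to study quantum correlations and self-testing \cite{DPP,MPS}, and passing to a limiting trace, as in the proof of Proposition~\ref{prop:k}, is a standard device there. Weiner \cite{weiner} compares pairwise and joint distinguishability in classical, quantum and more general theories. Patil \cite{patil} gives a sharp bound of Fano type in terms of subentropy.

\end{document}
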